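# Learning Nearly Invariant Koopman Subspaces from Inexact Data: Dimension Guarantees without Spectral Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric Subspace Decomposition finds the maximal Koopman-invariant subspace in the span of a dictionary when invariance is exact. This paper treats approximate invariance. We seek a complex subspace of large dimension whose worst-case one-step prediction error is at most $\epsilon$, with the operator scaled to have norm at most one on the dictionary. For a dictionary of $n$ functions, we give two randomized algorithms whose expected arithmetic cost is polynomial in $n$ and $1/\epsilon$. If some $k$-dimensional subspace has error at most $(c\epsilon/n)^{56}$, the first returns a subspace of dimension $\Omega(k/\log(2n/\epsilon))$. If some $k$-dimensional subspace has error at most $(\epsilon/2n)^{C\log(2n/k)}$, the second returns one of dimension at least $k/3$. The constants $c,C$ are absolute. Neither result assumes normality, a spectral gap, or well-conditioned eigenvectors. We also obtain an out-of-sample guarantee from polynomially many independent, bounded snapshots whose dictionary values carry additive noise of known covariance.

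## I. Introduction

A subspace of observables that is invariant under the Koopman operator gives an exact linear model of a nonlinear system. Extended Dynamic Mode Decomposition (EDMD) [1] fits such a model on the span of any dictionary, but it is accurate only if that span is nearly invariant. Haseli and Cortés [2] showed that the largest exactly invariant subspace of a dictionary can be computed by a linear-algebraic recursion, Symmetric Subspace Decomposition (SSD).

Exact invariance does not survive noise, and many dictionaries contain only approximately invariant subspaces. One then wants a subspace that meets an error tolerance and is as large as possible. Two difficulties arise. Approximately invariant subspaces are not closed under sums, so none of them need contain the others. Moreover, a pruning recursion can amplify errors at every step and miss a subspace that is invariant to exponential precision. This paper shows that inverse-polynomial precision suffices for all systems, at the cost of a logarithmic factor in dimension.

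*Literature Review:* The work [2] proposes Approximated-SSD, bounds its in-sample error, and leaves noise resilience and out-of-sample bounds open. Tunable SSD [3] meets a prescribed tolerance and keeps the maximal exactly invariant subspace. Shah and Cortés [4, Problem 3.1] pose the problem of maximizing dimension under a tolerance. They prove eigenfunction retention bounds for pruning, without claiming that the resulting dimension is optimal. Conradie et al. [5] give a posteriori error bounds based on principal angles. Hong et al. [6] give finite-sample guarantees for subspaces spanned by subsets of the dictionary, under gap conditions.

Algebraically, the task is to find a nearby rectangular pencil with many eigenvalues, or a nearby linear system with many unobservable modes. The staircase algorithm [7] solves the exact problem but can miss nearby structure [8]. For a single mode there is a singular value formula [9] and an efficient algorithm [10]. For $k$ modes, Kressner et al. [11] give a formula that holds under two qualifications and requires a global search over $k$ eigenvalues. We know of no published polynomial-time method with a dimension guarantee of the kind proved here.

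*Statement of Contributions:* We replace recursive pruning by rank tests at finitely many complex frequencies, all performed on the original data. Any weighting of these tests bounds the dimension of every sufficiently accurate subspace. We then give two constructions that turn suitable weightings into nearly invariant subspaces.

Choosing the weights by sampling loses a factor $O(\log(2n/\epsilon))$ in dimension relative to subspaces of error $(c\epsilon/n)^{56}$ (Theorem VII.1). Choosing them by local search loses a factor of three relative to $k$-dimensional subspaces of error $(\epsilon/2n)^{C\log(2n/k)}$ (Theorem VII.2). The latter precision is inverse-polynomial when $k$ is proportional to $n$, and it always corresponds to polylogarithmically many digits. Theorem VIII.1 transfers the first result to bounded independent samples with additive noise of known covariance. We do not recover the full optimal dimension, and we make no claim about practical running time.

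Several tools are borrowed. These are random perturbation of nearly singular pencils, in the spirit of [13], Gaussian regularization [14], [15], barycentric spanners [16], the sampling argument of Clarkson [17] and Gärtner and Welzl [18], and log-determinant exchange from experimental design [19].

## II. Preliminaries

Subspaces are complex, $\|\cdot\|$ is the Euclidean or spectral norm, and $A^*$ is the conjugate transpose. We write $\mathcal R(A)$ for the range of $A$, $\sigma_j(A)$ for its $j$th largest singular value, and $P_{\mathcal L}$, $P_{\mathcal L}^\perp$ for the orthogonal projectors onto $\mathcal L$ and its complement.

For $H\succeq0$ and $A\succ0$, let $\lambda_j(H|A)$ be the $j$th largest eigenvalue of $A^{-1/2}HA^{-1/2}$. By the min–max principle it is nonincreasing in $A$. Eigenvalues and singular values with too large an index are zero. A *Gaussian matrix* has independent standard complex normal entries.

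Running times count exact arithmetic operations. Singular value decompositions and Gaussian samples are treated as primitives of polynomial cost.

### A. Koopman Operator and Data

For a system $x^+=T(x)$, the Koopman operator is $\mathcal Kf=f\circ T$. Let $D=[d_1,\dots,d_n]$ be a dictionary. Given snapshots $y_i=T(x_i)$, let $D(X),D(Y)\in\mathbb C^{N\times n}$ have rows $D(x_i)$ and $D(y_i)$. We assume that $D(X)$ has full column rank.

A QR factorization of $[D(X),D(Y)]$, at cost $O(Nn^2)$, gives
$$D(X)=Q_0JR_0,\qquad D(Y)=Q_0KR_0,\qquad J=\begin{bmatrix}I_n\\0\end{bmatrix}.$$
Here $Q_0$ has $m\le 2n$ orthonormal columns, $R_0$ is invertible, and $K\in\mathbb C^{m\times n}$. On the data, $f=DR_0^{-1}v$ and $\mathcal Kf$ are represented isometrically by $Jv$ and $Kv$. We scale $K$ so that $\|K\|\le1$, and set
$$M(z)=K-zJ,\qquad z\in\mathbb C.$$

### B. Invariance Error

The *invariance error* of a subspace $\mathcal S\subseteq\mathbb C^n$ is
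$$e(\mathcal S)=\max_{v\in\mathcal S,\ \|v\|\le1}\operatorname{dist}(Kv,J\mathcal S).$$
It is the worst one-step error of EDMD on the unit ball of $\mathcal S$. It is also the norm of the smallest perturbation of $K$ that makes $\mathcal S$ invariant. Define
$$k(\epsilon)=\max\{\dim\mathcal S: e(\mathcal S)\le\epsilon\}.$$

## III. Problem Statement

Given $K$ with $\|K\|\le1$ and $\epsilon\in(0,1]$, we seek a subspace of error at most $\epsilon$ whose dimension is comparable to $k(\eta)$. The precision $\eta$ should be polynomial in $\epsilon/n$ and independent of $K$. Two examples show the obstacles. In both, the listed vectors are orthonormal, and $c_{p+1}$ is orthogonal to $J\mathbb C^n$, which we identify with $\mathbb C^n$.

**Example III.1** *(Thresholded Pruning Can Discard Everything):* Take the basis $b_1,\dots,b_p,c_1,\dots,c_p$, and let $2K$ act by
$$b_j\mapsto b_{j+1}\ (j<p),\qquad b_p\mapsto b_1+\tfrac12c_1,\qquad c_j\mapsto\tfrac12c_{j+1}.$$
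The vectors $b_j+2^{-j}c_j$ span a subspace of dimension $n/2$ and error at most $2^{-p}$. However, on the span of any initial segment of the basis, only the last vector leaves that span, and it does so by at least $1/4$. Repeatedly discarding the directions that leave by more than a threshold below $1/4$ therefore ends at $\{0\}$. □

**Example III.2** *(No Approximate Maximal Subspace):* Take the basis $b,b',a_1,\dots,a_p,c_1,\dots,c_p$, put $a_{p+1}=0$, and let $2K$ act by
$$b\mapsto a_1,\qquad b'\mapsto a_1+\tfrac12c_1,\qquad a_j\mapsto a_{j+1},\qquad c_j\mapsto\tfrac12c_{j+1}.$$
The span of $b$ and the $a_j$ is invariant. The span of $b'$ and the $a_j+2^{-j}c_j$ has error at most $2^{-p}$. Yet no $\mathcal S$ with $e(\mathcal S)\le1/100$ comes within $1/10$ of both $b$ and $b'$.

Indeed, $\|Ku\|\ge\|u\|/6$ for $u\perp a_p$, and $\mathcal R(K)\perp b,b'$. Hence $P_{\mathcal S}K(\mathcal S\cap a_p^\perp)$ has codimension at most one in $\mathcal S$, and its vectors have at most a tenth of their norm in $\operatorname{span}\{b,b'\}$. It therefore cannot meet a plane spanned by vectors within $1/10$ of $b$ and $b'$, except at zero. So $\mathcal S$ contains no such plane. □

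Thus the containment property of SSD has no general approximate version, and we compare dimensions instead.

## IV. Rank Tests at Finitely Many Frequencies

If $\mathcal S$ is invariant, then $M(z)$ maps it onto a subspace of $J\mathcal S$ of codimension at most $\dim\ker M(z)$. Apart from that many directions, $J\mathcal S$ lies in the range of $M(z)$. This section gives a stable form of this observation.

Fix $W\ge1$ and set
$$h=c_0(\epsilon/n)^4,\qquad s=\frac{h^4}{W},\qquad \eta_W=\frac{h^5}{14W^{3/2}}.\tag{1}$$
The absolute constant $c_0\le10^{-3}$ is fixed in the proof of Proposition V.1. The set of *nodes* is
$$\Gamma=\{z\in h\mathbb Z+\mathrm ih\mathbb Z:|z|\le3\},\qquad |\Gamma|\le49/h^2.$$

For $z\in\Gamma$, let $r_z$ count how many of the $n$ singular values of $M(z)$ are at most $s$. Let $\Pi_z$ project onto the orthogonal complement of the left singular vectors whose singular values exceed $s$. Then
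$$\operatorname{rank}(I-\Pi_z)=n-r_z,\qquad\|\Pi_zM(z)\|\le s.\tag{2}$$
No gap at $s$ is assumed. Put $H_z=J^*\Pi_zJ$, so that $0\preceq H_z\preceq I$.

**Definition IV.1** *(Weightings):* For a *weighting* $w:\Gamma\to[0,W]$, let
$$A=I+\sum_{z\in\Gamma}w_zH_z,\qquad A_{-z}=A-w_zH_z.$$

(a) The *cost* of $w$ is $r(w)=\sum_{w_z>0}r_z$.

(b) Its *remainder* $\mathcal U(w)$ is the span of the eigenvectors of $A$ with eigenvalue at most $2$.

(c) A node $z$ is *settled* if $\lambda_{r_z+1}(H_z|A)\le h^2/2$.

(d) The *exposure* of $w$ is $q(w)=\sum_zq_z$, where
$$q_z=\min\big\{r_z,\ \#\{j:w_z\lambda_j(H_z|A_{-z})\ge h^{-4}\}\big\}.$$

The remainder consists of vectors that pass all weighted tests. A settled node detects at most $r_z$ directions of the remainder. Exposure counts directions that one node detects much more strongly than all other nodes together.

**Proposition IV.2** *(Upper Bound on the Dimension):* Every weighting satisfies
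$$k(\eta_W)\le\dim\mathcal U(w)+r(w).$$

*Proof:* Let $e(\mathcal S)\le\eta:=\eta_W$, and note that $\eta\le s/2$. Fix a node $z$. Let $\mathcal V_z$ be the span of the right singular vectors of $M(z)$ with singular value above $s$.

For $u\in\mathcal S\cap\mathcal V_z$, define $x\in\mathcal S$ by $Jx=P_{J\mathcal S}M(z)u$. Then $\|Jx-M(z)u\|\le\eta\|u\|$, so $\|x\|\ge s\|u\|/2$. Since $\Pi_zM(z)u=0$,
$$\|\Pi_zJx\|\le\eta\|u\|\le(2\eta/s)\|x\|.$$
The linear map $u\mapsto x$ is injective, so its image $\mathcal S_z$ has codimension at most $r_z$ in $\mathcal S$.

Intersecting $\mathcal S$ with the $\mathcal S_z$ for which $w_z>0$ leaves dimension at least $\dim\mathcal S-r(w)$. On this intersection,
$$x^*Ax\le(1+4W|\Gamma|\eta^2/s^2)\|x\|^2\le2\|x\|^2.$$
The min–max principle gives the claim. ∎

## V. Subspaces from Settled Weightings

The remainder need not be nearly invariant. If all nodes are settled, however, a nearly invariant subspace of the same dimension exists. The hypothesis is a near rank deficiency at every frequency, of the type used in [12] to bound the distance to a singular pencil from below.

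**Proposition V.1** *(Realizing the Remainder):* If $w$ settles every node, one can compute $\mathcal S$ with $e(\mathcal S)\le\epsilon$ and $\dim\mathcal S=\dim\mathcal U(w)$ in expected time polynomial in $n$ and $1/\epsilon$.

*Proof:* Let the columns of $U\in\mathbb C^{n\times d}$ be an orthonormal basis of $\mathcal U(w)$, and assume $d\ge1$. Since $\|A^{1/2}U\|\le\sqrt2$, every node satisfies $\sigma_{r_z+1}(\Pi_zJU)\le h$.

Let $\mathbb D=\{|z|\le2\}$. For $z\in\mathbb D$, choose a node $\zeta$ within distance $h$. Take an $n$-dimensional space $\mathcal L\subseteq\mathbb C^m$ containing $\mathcal R(I-\Pi_\zeta)$ and the leading $r_\zeta$ left singular vectors of $\Pi_\zeta JU$. By (2),
$$\|P_{\mathcal L}^\perp JU\|\le h,\qquad\|P_{\mathcal L}^\perp M(z)\|\le2h.\tag{3}$$

Draw a $d\times n$ Gaussian matrix $G$, put $\alpha=\epsilon/(6n)$, and define
$$K'=K+\alpha JUG,\qquad M'=K'-zJ,$$
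$$P=(M'^*M'+h^2I)^{-1},\qquad Q=(M'M'^*+h^2I)^{-1}.$$
The event $\mathcal E=\{\|G\|\le3n\}$ has probability at least $8/9$ by Lemma A.3(b). On $\mathcal E$ we have $\|K'-K\|\le\epsilon/2$ and $\|P_{\mathcal L}^\perp M'\|\le3h$. Since $\|Q^{1/2}M'\|\le1$ and $\|Q^{1/2}\|\le1/h$, all vectors $u,x$ satisfy
$$\|Q^{1/2}u\|\le\|x\|+\|u-M'x\|/h.\tag{4}$$

*Step 1: An averaged bound on $Q^{1/2}JU$.* Fix $z\in\mathbb D$, and let $u$ be column $j$ of $JU$. By (3), there is a deterministic invertible map $M_0:\mathbb C^n\to\mathcal L$ with $\|M_0-M(z)\|\le3h$.

Let $g$ be row $j$ of $G$, and let $G_0$ be $G$ with that row set to zero. The map $M_0+\alpha P_{\mathcal L}JUG_0$ is almost surely invertible, because its determinant is a nonzero polynomial in $G_0$. Set
$$a=(M_0+\alpha P_{\mathcal L}JUG_0)^{-1}P_{\mathcal L}u,\qquad x=\frac{a}{1+\alpha ga}.$$
Then $(M_0+\alpha P_{\mathcal L}JUG)x=P_{\mathcal L}u$. Since $g$ is independent of $a$, Lemma A.3(a) gives $\Pr(\|x\|\ge t)\le(\alpha t)^{-2}$. Integrating this tail bound,
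$$\mathbb E\min\{\|x\|,1/h\}^2\le1+2\alpha^{-2}\ln(1/h).$$

On $\mathcal E$, (3) gives $\|u-M'x\|\le h+4h\|x\|$. By (4) and the bound $\|Q^{1/2}u\|\le1/h$,
$$\|Q^{1/2}u\|\le1+5\min\{\|x\|,1/h\}.$$
Square, sum over $j$, integrate over $\mathbb D$, and apply Markov's inequality. With probability at least $3/4$, the event $\mathcal E$ holds and
$$\int_{\mathbb D}\|Q^{1/2}JU\|_F^2\,d^2z\le C_1n^3\epsilon^{-2}\ln(1/h),\tag{5}$$
where $C_1$ is absolute and independent of $c_0$. Assume both from now on.

*Step 2: An integral identity.* We have $\partial_{\bar z}M'=0$, $\partial_{\bar z}M'^*=-J^*$ and $I-M'^*QM'=h^2P$. Hence
$$\partial_{\bar z}(M'^*Q)=-h^2PJ^*Q.$$
Green's formula yields
$$\frac1\pi\int_{\mathbb D}h^2PJ^*QJ\,d^2z=-\frac1{2\pi\mathrm i}\oint_{|z|=2}M'^*QJ\,dz.\tag{6}$$
On the circle, $\sigma_n(M')\ge1/2$, so $\|M'^*Q\|\le2$. The right side of (6) thus has norm at most $4$. With $\Theta=hP^{1/2}J^*Q^{1/2}$, taking traces gives
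$$\int_{\mathbb D}\|\Theta\|_F^2\,d^2z\le4\pi n.\tag{7}$$

Let $y\in\mathcal U(w)$ be a unit vector. For $|z|=2$, the map $P_{\mathcal L}M':\mathbb C^n\to\mathcal L$ has an inverse of norm at most $3$. Using (4) with $x=(P_{\mathcal L}M')^{-1}P_{\mathcal L}Jy$ gives $\|Q^{1/2}Jy\|\le13$. Moreover, $M'M'^*Q=I-h^2Q$ implies
$$M'^*QJy=(J^*K'-zI)^{-1}(y-h^2J^*QJy).$$
Since $\|J^*K'\|\le3/2$, this resolvent has norm at most $2$, and its contour integral is $-2\pi\mathrm iI$. The right side of (6) therefore maps $y$ to within $52h\le1/2$ of $y$. It follows that
$$\frac12\le\frac1\pi\int_{\mathbb D}\|hP^{1/2}y\|\,\|\Theta\|\,\|Q^{1/2}Jy\|\,d^2z.\tag{8}$$

*Step 3: An accurate eigenvector correlated with $y$.* We have
$$\|hP^{1/2}y\|=\max\{|y^*v|:\ \|v\|^2+h^{-2}\|M'v\|^2\le1\},$$
and a multiple of $Py$ attains the maximum. Moving $z$ by at most $h$ changes the quadratic form in the constraint by a factor of at most $3$.

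Apply Cauchy–Schwarz to (8), using (5) and (7), and then pass to a nearby node. For every unit $y\in\mathcal U(w)$, a scan of $\Gamma$ thus finds $z$ and $v$ with
$$\|v\|\le1,\quad\|(K'-zJ)v\|\le h,\quad|y^*v|\ge\nu:=\frac{c_1\epsilon}{n^2\sqrt{\ln(1/h)}}.\tag{9}$$
Here $c_1\in(0,1]$ depends only on $C_1$.

*Step 4: Selecting $d$ eigenvectors.* We use the exchange procedure of [16]. Start with $B=(\nu/4)I_d$. Suppose column $j$ of $B$ is at distance less than $\nu/2$ from the span of the others. Take a unit normal $a$ to that span, apply (9) to $y=Ua$ to obtain $(z_j,v_j)$, and replace the column by $U^*v_j$.

Each replacement at least doubles $|\det B|$, which never exceeds one. The procedure therefore stops after at most $d\log_2(4/\nu)$ replacements. No initial column survives, since those have norm $\nu/4$.

For $V=[v_1,\dots,v_d]$, Lemma A.2 gives $\sigma_d(V)\ge\sigma_d(B)\ge\nu/(2\sqrt n)$. By Lemma A.1 and the inequality $h\sqrt{\ln(1/h)}\le h^{3/4}$,
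$$e(\mathcal R(V))\le\frac\epsilon2+\frac{2nh}{\nu}\le\frac\epsilon2+\frac{2c_0^{3/4}}{c_1}\epsilon^2.$$
We fix $c_0$ so that $2c_0^{3/4}/c_1\le1/2$.

If $\mathcal E$ fails or a scan fails to achieve (9), draw a new $G$. Each attempt succeeds with probability at least $3/4$. ∎

## VI. Subspaces from Exposed Nodes

The second construction places $q_z$ approximate eigenvalues at each node $z$. A random perturbation nearly preserves the kernels at these nodes, while making the kernel vectors independent enough for their span to be nearly invariant.

**Proposition VI.1** *(Realizing the Exposure):* Every weighting satisfies $q(w)\le n$. One can compute $\mathcal S$ with $e(\mathcal S)\le\epsilon$ and $\dim\mathcal S=q(w)$ in expected time polynomial in $n$ and $1/\epsilon$.

*Proof:* Let $Z=\{z:q_z\ge1\}$, which we may assume nonempty, and put $\omega_z=\sqrt{w_z}$.

*Step 1: Biorthogonal vectors.* For $z\in Z$, suitably scaled generalized eigenvectors give $F_z\in\mathbb C^{n\times q_z}$ with
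$$w_zF_z^*H_zF_z=I,\qquad F_z^*A_{-z}F_z\preceq h^4I.$$
Thus $B_z=\omega_z\Pi_zJF_z$ has orthonormal columns, $B_z^*\Pi_z=B_z^*$, and $\|F_z\|\le h^2$.

Let $F$ concatenate the $F_z$, let $\mathbf B$ be block diagonal with blocks $B_z$, and let $\boldsymbol\Pi$ stack the matrices $\omega_z\Pi_z$. Then
$$\boldsymbol\Pi JF=\mathbf B+E,$$
where each block column of $E$ has norm at most $h^2$.

The same identity holds for any subset of $Z$. For a subset of $n+1$ nodes it would give $\|E\|<1$, so the corresponding $F$ would be injective, which is impossible. Hence $|Z|\le n$ and $\|E\|,\|F\|\le h^2\sqrt n$. In particular $F$ is injective, so $q(w)\le n$.

Keep the $B_z$ fixed and replace $F$ by $F(I+\mathbf B^*E)^{-1}$. This replaces $E$ by $(I-\mathbf B\mathbf B^*)E(I+\mathbf B^*E)^{-1}$. The new $F$ has norm at most one, and its blocks satisfy
$$\omega_zB_z^*JF_\zeta=\delta_{z\zeta}I,\qquad\big\|\omega_z\Pi_zJ[F_\zeta]_{\zeta\ne z}\big\|\le2h^2\sqrt n.\tag{10}$$

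*Step 2: The perturbation.* Draw independent $q_z\times n$ Gaussian matrices $G_z$ and stack them into $G$. Put $\alpha=h^2/\sqrt W$ and
$$\Delta=\sum_{\zeta\in Z}M(\zeta)F_\zeta G_\zeta,\qquad\Delta_z=\Delta-M(z)F_zG_z,\qquad K'=K+\alpha\Delta.$$
The norm estimates below assume $\|G\|\le3n$, which holds with probability at least $8/9$. With $\Lambda=\operatorname{diag}(\zeta I_{q_\zeta})$ we have $\Delta=(KF-JF\Lambda)G$, so $\|\Delta\|\le12n$.

Write $M(\zeta)=M(z)+(z-\zeta)J$. By (2), (10) and $3n\alpha\le1$,
$$\|B_z^*(K'-zJ)\|=\|B_z^*M(z)(I+\alpha FG)\|\le2s,\tag{11}$$
$$\|\Pi_z\Delta_z\|\le3ns+36n^{3/2}h^2/\omega_z.\tag{12}$$

*Step 3: Eigenvectors.* The matrix $(I-\Pi_z)(M(z)+\alpha\Delta_z)$ has rank at most $n-r_z\le n-q_z$. Choose $O_z$ with $q_z$ orthonormal columns in its kernel, as a function of the $G_\zeta$ with $\zeta\ne z$ only. Set
$$V_z=(I-\alpha F_zG_z)O_z.$$
The two terms $\pm\alpha M(z)F_zG_zO_z$ cancel in $(K'-zJ)V_z$, leaving
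$$(K'-zJ)V_z=\Pi_z(M(z)+\alpha\Delta_z)O_z-\alpha^2\Delta F_zG_zO_z.$$
Since $s=\alpha^2\le\alpha h^2/\omega_z$, (12) gives
$$\|(K'-zJ)V_z\|\le2s+\frac{36n^{3/2}\alpha h^2}{\omega_z}+36n^2\alpha^2\le\frac{74n^2\alpha h^2}{\omega_z}.\tag{13}$$

By (10),
$$\Phi_z:=B_z^*JV_z=B_z^*JO_z-(\alpha/\omega_z)G_zO_z.$$
Conditionally on the other blocks, $G_zO_z$ is a square Gaussian matrix. Apply Lemma A.3(c) and $\sum_zq_z^2\le n^2$. With probability at least $8/9$,
$$\|\Phi_z^{-1}\|\le3n\omega_z/\alpha\quad\text{for all }z\in Z.$$
This event and $\|G\|\le3n$ hold together with probability at least $7/9$. Redraw until they do.

Put $\tilde V_z=V_z\Phi_z^{-1}$. By (11), (13) and $\|V_z\|\le2$, all $z,\zeta\in Z$ satisfy
$$\|(K'-zJ)\tilde V_z\|\le222n^3h^2,\qquad\|B_\zeta^*(K'-\zeta J)\tilde V_z\|\le12nh^2.\tag{14}$$

*Step 4: Independence.* We have $B_z^*J\tilde V_z=I$. For $\zeta\ne z$,
$$(z-\zeta)B_\zeta^*J\tilde V_z=B_\zeta^*(K'-\zeta J)\tilde V_z-B_\zeta^*(K'-zJ)\tilde V_z.$$
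Since $|z-\zeta|\ge h$, (14) gives $\|B_\zeta^*J\tilde V_z\|\le234n^3h$.

Let $B$ and $\tilde V$ concatenate the $B_z$ and the $\tilde V_z$. Then
$$\|B^*J\tilde V-I\|\le234n^4h\le1/2,\qquad\|B\|\le\sqrt n.$$
So $\tilde V$ has full column rank, with smallest singular value at least $1/(2\sqrt n)$. Lemma A.1 and (14) give
$$e(\mathcal R(\tilde V))\le12n\alpha+444n^4h^2\le\epsilon.\qquad\blacksquare$$

## VII. Selection of the Weights

The upper bound involves the remainder and the cost, whereas the constructions realize the remainder and the exposure. It remains to find a weighting that either has large exposure or settles every node at small cost.

### A. Selection by Sampling

For $Z\subseteq\Gamma$, write $r(Z)=\sum_{z\in Z}r_z$.

**Algorithm 1** (input $K,\epsilon$ and $k\in\{1,\dots,n\}$)

1. Set $W=2h^{-6}$, $\tau=1+\lfloor\log_2(n|\Gamma|)\rfloor$ and $b=k/(8\tau)$. Give weight $W$ to the nodes with $r_z=0$, and weight $0$ to the others.
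2. Let $\mathcal V$ be the set of unsettled nodes and $R=r(\mathcal V)$. If $\mathcal V=\emptyset$, return the subspace of Proposition V.1.
3. Form $Z$ by including each node of $\mathcal V$ independently with probability $p=\min\{1,b/R\}$. Set $w'=w+W\mathbf 1_Z$. Let $R'$ be the sum of $r_z$ over the nodes unsettled by $w'$.
4. If $q(w')\ge b/8$, return the subspace of Proposition VI.1 for $w'$.
5. If $r(Z)\le4b$ and $R'\le R/2$, set $w\leftarrow w'$. In either case, go to Step 2.

**Theorem VII.1** *(Logarithmic Loss at Polynomial Precision):* There are absolute constants $c,C>0$ with the following property. Let $\|K\|\le1$ and $\epsilon\in(0,1]$. Run Algorithm 1 for $k=1,\dots,n$, and let $\mathcal S$ be an output of largest dimension. The expected running time is polynomial in $n$ and $1/\epsilon$, and
$$e(\mathcal S)\le\epsilon,\qquad\dim\mathcal S\ge\frac{k\big((c\epsilon/n)^{56}\big)}{C\log(2n/\epsilon)}.$$

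*Proof:* A node of weight $W$ is settled, because $\lambda_1(H_z|A)\le1/W$. Settled nodes stay settled when weights increase. So every node in $\mathcal V$ has $w_z=0$ and $r_z\ge1$.

Call a draw *successful* if it triggers Step 4 or the update in Step 5. If $p=1$, then $r(Z)\le b$ and $R'=0$, so the draw succeeds. Suppose $p<1$, so that $pR=b$.

For $z\in\mathcal V$, let $\mathcal E_z$ be the event that $z$ is unsettled by $w+W\mathbf 1_{Z\setminus\{z\}}$. This event is independent of whether $z\in Z$. If $z\in Z$ and $\mathcal E_z$ holds, then for the weighting $w'$,
$$W\lambda_{r_z+1}(H_z|A_{-z})>Wh^2/2=h^{-4},$$
so $q_z=r_z$. Also, $\mathcal E_z$ holds whenever $z$ is unsettled by $w'$. As in the sampling lemma of [18], we obtain
$$\mathbb E\,q(w')\ge p\sum_{z\in\mathcal V}r_z\Pr(\mathcal E_z)\ge p\,\mathbb ER'.$$

The variable $\xi=pR'+r(Z)/8-q(w')$ therefore has mean at most $b/8$. It is always at least $-n$, and it exceeds $3b/8$ on an unsuccessful draw. The probability of success is thus at least
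$$\frac{b/4}{n+3b/8}\ge\frac b{8n}.$$
Each update at least halves the integer $R\le n|\Gamma|$, so there are at most $\tau$ updates. This proves the running time. Every output has error at most $\epsilon$ by Propositions V.1 and VI.1.

By (1), $\eta_W\ge h^{14}/40=(c\epsilon/n)^{56}$ for a suitable $c$. Consider the run with $k=k((c\epsilon/n)^{56})$, which we may assume positive. An output from Step 4 has dimension at least $b/8=k/(64\tau)$. For an output from Step 2 we have $r(w)\le4b\tau=k/2$, so Proposition IV.2 gives dimension at least $k/2$. Finally, $\tau=O(\log(2n/\epsilon))$. ∎

### B. Selection by Local Search

The logarithm arises because nodes selected in one round may lose their exposure in later rounds. To keep most nodes exposed at once, we use a ladder of weights and charge a slowly increasing price for each rung.

**Algorithm 2** (input $K,\epsilon$ and $k\in\{1,\dots,n\}$)

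1. Set $\beta=h^{-6}$, $L=32+\lceil\log_{3/2}(64n/k)\rceil$, $W=\beta^{L-2}$ and
$$p_i=\tfrac34+\tfrac18(3/2)^{i-32},\qquad1\le i\le L.$$
2. Give each node a level $\ell_z\in\{0,\dots,L\}$ and weight $w_z=\beta^{\ell_z-2}$. Nodes with $r_z=0$ stay at level $L$. The others start at level $0$.
3. While changing the level of one node increases
$$\Psi=\log_\beta\det A-\sum_zr_z\sum_{i=1}^{\ell_z}p_i$$
by more than $h$, make that change.
4. Obtain $\bar w$ from $w$ by setting the weights at levels $0$ and $1$ to zero. Return the larger of the subspaces given by Propositions V.1 and VI.1 for $\bar w$.

**Theorem VII.2** *(Constant Loss):* There is an absolute constant $C$ with the following property. For $\|K\|\le1$ and $\epsilon\in(0,1]$, Algorithm 2 returns $\mathcal S$ with $e(\mathcal S)\le\epsilon$ in expected time polynomial in $n$ and $1/\epsilon$. If some $k$-dimensional subspace has error at most
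$$\left(\frac{\epsilon}{2n}\right)^{C\log(2n/k)},$$
then $\dim\mathcal S\ge k/3$.

*Proof:* Initially $\Psi\ge0$, and always $\Psi\le nL$. Step 3 therefore makes at most $nL/h$ changes.

Consider the final levels. Fix a node $z$ with $r=r_z\ge1$ and level $\ell$. Put $\lambda_j=\lambda_j(H_z|A_{-z})\in[0,1]$ and
$$g(t)=\sum_{j=1}^n\log_\beta(1+\beta^{t-2}\lambda_j),\qquad g_i=g(i)-g(i-1).$$
Up to an additive constant, $g(t)$ is the value of $\log_\beta\det A$ when $z$ has level $t$. Each summand of $g$ is convex, with derivative in $[0,1]$.

*(i) Every node is settled by $\bar w$.* Suppose that $\ell\le2$ and $\lambda_{r+1}\ge1/\beta$. Each of the first $r+1$ summands is at most $1$ at $t=\ell$ and at least $29$ at $t=32$. Moving to level $32$ thus gains at least $28(r+1)$. Its price is at most $32\cdot\frac78r=28r$, which contradicts termination.

So $\lambda_{r_z+1}(H_z|A)\le1/\beta$ at levels up to $2$. At higher levels, including the nodes with $r_z=0$, the same bound follows from $w_z\ge\beta$.

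The matrix $\bar A$ of $\bar w$ satisfies $\bar A\preceq A\preceq2\bar A$, since $|\Gamma|/\beta\le1$. Hence $\lambda_{r_z+1}(H_z|\bar A)\le2/\beta\le h^2/2$ at every node. This justifies Step 4 and proves the claims on error and running time.

*(ii) If $2\le\ell<L$, then $q_z\ge3r/4$ for $\bar w$.* Comparing with level $\ell+1$ and using convexity gives
$$g_\ell\le g_{\ell+1}\le rp_{\ell+1}+h.$$
Comparing with level $\ell-2$ gives
$$g_\ell+g_{\ell-1}\ge r(p_\ell+p_{\ell-1})-h.$$
Since $1+\frac32\ge\frac94$, we have $p_{\ell-1}+p_\ell-p_{\ell+1}\ge\frac34$. Therefore $g_{\ell-1}\ge3r/4-2h$.

Let $a=\#\{j:w_z\lambda_j\ge h^{-4}\}$. Each of these indices contributes at most $1$ to $g_{\ell-1}$. Every other index contributes at most $\log_\beta(1+h^{-4}/\beta)\le h^2$. Thus $g_{\ell-1}\le a+h$, and $a\ge3r/4-3h$.

Because $4a$ and $3r$ are integers and $3h<1/4$, it follows that $a\ge3r/4$. Passing to $\bar w$ leaves $w_z$ unchanged and decreases $A_{-z}$, which proves (ii).

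*(iii) The nodes at level $L$ have total cost at most $k/8$.* If $\ell=L$, comparison with level $L-1$ and convexity give
$$r(p_L-h)\le g_L\le g'(L)=\sum_j\frac{w_z\lambda_j}{1+w_z\lambda_j}=\operatorname{tr}(w_zH_zA^{-1}).$$
These traces sum, over all nodes, to $\operatorname{tr}(I-A^{-1})\le n$. Since $p_L-h\ge8n/k$, (iii) follows.

Finally, $\eta_W=h^{9L-13}/14$ and $L=O(\log(2n/k))$. For large enough $C$, the hypothesis therefore gives $k\le k(\eta_W)$. By Proposition IV.2, (ii) and (iii),
$$k\le\dim\mathcal U(\bar w)+\tfrac43q(\bar w)+\tfrac k8\le\tfrac73\dim\mathcal S+\tfrac k8.$$
Hence $\dim\mathcal S\ge3k/8\ge k/3$. ∎

**Remark VII.3** *(Relative Error):* The works [3], [4] measure the error relative to $\|Kv\|$ rather than $\|v\|$. If $\sigma=\sigma_n(K)>0$, this *invariance proximity* lies between $e(\mathcal S)$ and $e(\mathcal S)/\sigma$. Running the algorithms with tolerance $\sigma\epsilon$ gives guarantees for that measure. The running time and required precision then also depend on $\sigma$. □

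**Remark VII.4** *(Unobservable Modes):* Let $K$ stack the state matrix and the output matrix of a linear system. Then $k(\eta)$ is the largest number of unobservable modes among complex systems within distance $\eta$. Both theorems therefore also apply to the Kalman decomposition of an inexactly known system and, by duality, to uncontrollable modes. □

## VIII. Noisy Snapshots and Out-of-Sample Accuracy

Let $\mu$ be a probability measure on the state space. For a subspace $\mathcal S\subseteq\operatorname{span}(D)$, define the out-of-sample error
$$e_\mu(\mathcal S)=\max_{f\in\mathcal S,\ \|f\|_{L^2(\mu)}\le1}\operatorname{dist}_{L^2(\mu)}(f\circ T,\mathcal S),$$
and let $k_\mu(\eta)$ be the largest dimension with $e_\mu\le\eta$. Put $\psi(x)=[D(x),D(T(x))]$.

**Theorem VIII.1** *(Polynomial Sample Complexity):* Suppose we observe $\hat\psi_i=\psi(x_i)+\xi_i$ for $i=1,\dots,N$. The $x_i$ are i.i.d. with law $\mu$. The $\xi_i$ are i.i.d., independent of the $x_i$, with zero mean and known covariance $\Sigma_\xi$. Assume that $\|\hat\psi_i\|\le b$ almost surely and $\mathbb E_\mu[D^*D]\succeq\lambda I$, for known $b,\lambda>0$.

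Let $\rho=b^2/\lambda$ and $\epsilon,\delta\in(0,1)$. With $c,C$ from Theorem VII.1, suppose
$$\eta=\Big(\frac{c\epsilon}{4n\sqrt\rho}\Big)^{56},\qquad N\ge\frac{16\rho^4}{\delta\eta^4}.$$
Then, in expected time polynomial in $N,n,\rho,1/\epsilon$, one can compute $\mathcal S$ such that, with probability at least $1-\delta$,
$$e_\mu(\mathcal S)\le\epsilon,\qquad\dim\mathcal S\ge\frac{k_\mu(\eta)}{C\log(8n\sqrt\rho/\epsilon)}.$$

*Proof:* Let $\Sigma=\mathbb E_\mu[\psi^*\psi]$. Then $\Sigma\preceq b^2I$, so $\rho\ge1$. The estimator $\hat\Sigma=N^{-1}\sum_i\hat\psi_i^*\hat\psi_i-\Sigma_\xi$ satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le b^4/N$.

Put $\theta=b^2/\sqrt{N\delta}\le\lambda\eta^2/(4\rho)$ and $\tilde\Sigma=\hat\Sigma+\theta I$. By Markov's inequality, with probability at least $1-\delta$,
$$\Sigma\preceq\tilde\Sigma\preceq\Sigma+2\theta I.\tag{15}$$
Assume (15). Use $\tilde\Sigma^{1/2}$ in place of $[D(X),D(Y)]$ in Section II. Let $\tilde K$ be the resulting matrix before scaling, and $\tilde e$ its invariance error. Then $\|\tilde K\|^2\le(b^2+2\theta)/\lambda\le4\rho$.

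Replacing $\Sigma$ by $\tilde\Sigma$ decreases no norm, and it multiplies the squared norm of a function in $\operatorname{span}(D)$ by at most $1+2\theta/\lambda\le4$. Hence $e_\mu\le2\tilde e$.

Conversely, let $f=Dv\in\mathcal S$ have unit $L^2(\mu)$ norm, and let $Du$ be the projection of $f\circ T$ onto $\mathcal S$. Then $\|v\|^2\le1/\lambda$ and $\|u\|^2\le\rho/\lambda$. Applying (15) to the coefficient vector $(-u,v)$ gives
$$\tilde e(\mathcal S)^2\le e_\mu(\mathcal S)^2+4\rho\theta/\lambda\le e_\mu(\mathcal S)^2+\eta^2.$$

Every subspace with $e_\mu\le\eta$ thus has error at most $\eta$ for $K=\tilde K/(2\sqrt\rho)$. Apply Theorem VII.1 to $K$ with tolerance $\epsilon/(4\sqrt\rho)$. The output has the stated dimension and $\tilde e\le\epsilon/2$, so $e_\mu\le\epsilon$.

Outside the event (15), $K$ may be undefined or have norm above one. In that case return $\{0\}$. ∎

The noise model is used only to obtain (15). Any equally accurate estimate of $\Sigma$ gives the same conclusion.

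## IX. Conclusions

We have shown that a nearly invariant subspace can be found in polynomial time whose dimension is within a logarithmic factor of the best attainable at a polynomially smaller tolerance. The factor becomes three at the precision of Theorem VII.2. Neither guarantee depends on the spectrum or the conditioning of the optimal model.

The output need not be close to a particular optimal subspace or contain prescribed observables, and the exponents have not been optimized. Our two constructions use different perturbations, and we have not been able to combine them into one subspace. Whether the full dimension $k(\eta)$ can be reached in polynomial time at inverse-polynomial precision remains open.

## Appendix

The following facts are standard.

**Lemma A.1** *(Error of a Span):* If $V\in\mathbb C^{n\times d}$ has full column rank, then for all $K'$ and $\Lambda$ of matching sizes,
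$$e(\mathcal R(V))\le\|K-K'\|+\frac{\|K'V-JV\Lambda\|}{\sigma_d(V)}.$$

*Proof:* A unit vector $Va$ has $\|a\|\le1/\sigma_d(V)$. Compare $KVa$ with $JV\Lambda a$. ∎

**Lemma A.2** *(Column Distances):* If each column of $B\in\mathbb C^{d\times d}$ is at distance at least $a>0$ from the span of the others, then $\sigma_d(B)\ge a/\sqrt d$.

*Proof:* The row norms of $B^{-1}$ are the reciprocals of these distances, so $\|B^{-1}\|_F\le\sqrt d/a$. ∎

**Lemma A.3** *(Gaussian Estimates):*

(a) If $\xi$ is standard complex normal, then $\Pr(|\xi-a|\le t)\le t^2$ for every $a\in\mathbb C$.

(b) If $G$ is Gaussian with at most $n^2$ entries, then $\Pr(\|G\|>3n)\le1/9$.

(c) If $G$ is a $d\times d$ Gaussian matrix and $B$ is fixed, then $\Pr(\sigma_d(B+G)<t)\le d^2t^2$.

*Proof:* Part (a) holds because the density of $\xi$ is at most $1/\pi$. Part (b) is Markov's inequality for $\|G\|_F^2$. For (c), condition on all columns but one and take a unit vector orthogonal to them. By (a), the remaining column lies within $t\sqrt d$ of their span with probability at most $dt^2$. A union bound and Lemma A.2 finish the proof. ∎
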